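# A Characterization of Truthful Reward Sharing in Rich Coalitional Games with Private Types

Claude

*Autonomous unpublished manuscript*

## Abstract

When a characteristic function depends on privately known distributions, observing the players' executions makes it possible to pay Shapley values truthfully. We determine what else can be paid, in expectation, to risk-neutral players who are each observed once. In every rich environment (an unrestricted-domain condition), a sharing rule is incentive compatible, runs no deficit and never charges a null player if and only if it pays marginal contributions in an impartial random order. The only symmetric such rule is the Shapley value, so incentive compatibility can replace additivity in Shapley's theorem. The same characterization holds for continuous, individually rational, deficit-free solution concepts that are truthful in all deadline projects with multi-skilled players. None of these can be implemented by assigning the tasks optimally and observing only the assigned players, and uniqueness disappears if every player is observed twice.

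## Introduction

Cooperative game theory offers many ways to divide a joint reward, including the Shapley value, the nucleolus and proportional division. The choice among them is usually argued on grounds of fairness, with the characteristic function taken as given. In many applications, however, the value of a coalition depends on how reliable its members are, and only they know this. A solution concept is then usable only if the players are willing to supply its input.

Zhao et al. (2019) introduced a model of this situation. Players have private distributions of execution times, and a coalition is worth its best chance of meeting a deadline. They showed that the Shapley value can be manipulated, and proposed paying the assigned players according to their observed executions and giving the others a bonus. Their mechanism can pay out more than the coalition earns. So can their Vickrey-Clarke-Groves (VCG) alternative, while equal division ignores contributions. This leaves open which divisions are compatible with truthfulness at all.

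In this paper, we characterize them. Players are risk neutral, and the mechanism may observe one execution of each. We assume no additivity, monotonicity or continuity, and rewards may depend on the entire reported distributions. In a rich environment, three requirements suffice: incentive compatibility, no expected deficit, and a nonnegative expected reward for null players. They force the rule to pay marginal contributions in a random order, where no player can affect the distribution of her own set of predecessors (Theorem 2). Symmetry then leaves only the Shapley value (Theorem 3). For individually rational rules, the conclusion is stable under approximate truthfulness and bounded subsidies (Theorem 4).

We then return to deadlines, allowing a player to be capable of several tasks. Among continuous, individually rational, deficit-free solution concepts, truthfulness in all such projects gives the same characterization (Theorem 5). With three or more players, none of the characterized rules always selects from a nonempty core. Finally, we show how the answer changes with less verification and with more (Theorems 6 and 7).

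### Related Work

The closest work is Zhao et al. (2019), which connects stochastic coalitional games (Charnes and Granot 1976) with execution verification (Nisan and Ronen 2001; Porter et al. 2008). Conitzer (2009) and Sim et al. (2026) gave truthful Shapley-based payments for information and for data. These results show that particular rules are truthful, whereas ours shows that the others are not. The mechanism for the easy direction of our characterization is the SEV mechanism of Zhao et al. with general weights.

Shapley (1953) derived his value from additivity, and Weber (1988) derived the random-order values from linearity. Young (1985) instead assumed that a player's payoff depends only on her marginal contributions. Basteck and Huettner (2023) used immunity to coalitional manipulation of the characteristic function. Gopalakrishnan, Marden and Wierman (2014) showed that guaranteeing pure Nash equilibria in cost sharing games requires generalized weighted Shapley values. In our setting the constraint is the elicitation of private types, and linearity in one's own marginal contributions is a conclusion. In form, our result is closer to the theorem of Roberts (1979), which describes the truthful mechanisms on an unrestricted domain.

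Our proofs borrow several ideas. The link between truthfulness and convexity is classical (Savage 1971; Frongillo and Kash 2012). Lemma 2 is a no-trade argument in the spirit of Milgrom and Stokey (1982). It is applied to a variant of the multilinear extension (Owen 1972) with negative arguments. Lemma 4 uses an induction like Young's and ends with Weber's representation by random orders. We take the term *impartial* from de Clippel, Moulin and Tideman (2008).

## The Model

Let $N=\{1,\dots,n\}$ with $n\ge2$. A *game* is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. The marginal contributions of player $i$ form a vector $\partial_iv$ with entries
$$\partial_iv(S)=v(S\cup\{i\})-v(S),\qquad S\subseteq N\setminus\{i\}.$$
A game is *monotone* if all marginal contributions are nonnegative, and *strictly monotone* if all are positive. Player $i$ is *null* if $\partial_iv=0$. Players $i,j$ are *interchangeable* if $v(S\cup\{i\})=v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$.

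For nonempty $T$, let $u_T(S)=1$ if $T\subseteq S$, and $0$ otherwise. Every game has a unique expansion $v=\sum_Ta_Tu_T$, and its Shapley value is $\mathrm{Sh}_i(v)=\sum_{T\ni i}a_T/|T|$.

An *environment* gives each player a set $\Omega_i$ of execution outcomes. It gives each nonempty coalition $S$ a finite nonempty set $\Pi_S$ of plans, where plan $\pi$ yields a reward $r_S(\pi,e_S)\in\mathbb R$ when the members' outcomes are $e_S$. The private type of player $i$ is any finitely supported distribution $f_i$ on $\Omega_i$. Outcomes are independent across players. Writing $r_S(\pi,f_S)$ for the expected reward, the characteristic function at the profile $f$ is
$$v_f(S)=\max_{\pi\in\Pi_S}r_S(\pi,f_S).$$
In task allocation, outcomes are execution times and plans are assignments.

A *mechanism* pays $y_i(f',e)$ to player $i$, given the reports $f'$ and one outcome $e_j\sim f_j$ of each player. For a randomized mechanism, $y_i$ is the average over its coins. If the others report truthfully, the expected payment to $i$ for reporting $f_i'$ is
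$$U_i(f_i';f)=\mathbb E_{e\sim f}\,y_i((f_i',f_{-i}),e).$$

**Definition 1.** A **sharing rule** $x$ assigns expected rewards $x(f)\in\mathbb R^N$ to each profile. It is **$\eta$-incentive compatible** if some mechanism satisfies $U_i(f_i;f)=x_i(f)$ and $U_i(f_i';f)\le x_i(f)+\eta$ for all $i,f,f_i'$. It is **incentive compatible** (IC) if this holds with $\eta=0$.

**Definition 2.** A sharing rule is called

- **deficit-free** if $\sum_ix_i(f)\le v_f(N)$ for all $f$, and **efficient** if equality always holds;
- **individually rational** (IR) if $x_i(f)\ge\min_S\partial_iv_f(S)$ for all $i,f$;
- **symmetric** if players who are interchangeable in $v_f$ always have equal rewards.

On superadditive games, IR is the usual condition $x_i\ge v(\{i\})$. On other games it is weaker.

Our domain condition says that replacing the types of some members of a coalition can have any effect on its plans.

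**Definition 3.** An environment is **rich** if every nonempty coalition has at least two plans and the following holds. For every profile $f$ and all real numbers $\rho(S,K,\pi)$, indexed by $\emptyset\ne K\subseteq S\subseteq N$ and $\pi\in\Pi_S$, there is a profile $g$ with
$$r_S(\pi,(g_K,f_{S\setminus K}))=\rho(S,K,\pi)\quad\text{for all }S,K,\pi.$$

Taking $K=S$ shows that every game occurs. Taking $K=\{i\}$ shows that, against fixed $f_{-i}$, the type of $i$ can give arbitrary values to the plans of her coalitions.

Multiplicative team production is an example. Give each coalition two plans. Let plan $\pi$ of $S$ consist of jobs $(S,\pi,T,k)$, one for each nonempty crew $T\subseteq S$ and each $k\in\mathbb N$. An outcome lists a player's real-valued performance in each of her jobs, with finitely many nonzero entries. A job yields the product of its crew's performances, and a plan yields the sum over its jobs.

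To check richness, choose $k$ at which all outcomes in the supports of $f$ vanish. Take deterministic types $g_i$ that vanish at the other indices and make job $(S,\pi,T,k)$ yield a chosen number $c(S,\pi,T)$. Then $r_S(\pi,(g_K,f_{S\setminus K}))$ equals $\sum_{\emptyset\ne T\subseteq K}c(S,\pi,T)$ plus a term independent of $c$. We can therefore solve for $c$ in order of increasing $|K|$.

## The Failure of Other Solution Concepts

The obstacle already appears with a single task.

> **Example 1.** Three players can do a task that pays $1$ if it is finished on time. Their probabilities of being on time are $(1,s,1/3)$, and $v(S)$ is the largest probability in $S$. Player 2's rewards are as follows.

| rule | $s=1/3$ | $s=2/3$ | $s=1$ |
|---|---|---|---|
| proportional to $v(\{i\})$ | $1/5$ | $1/3$ | $3/7$ |
| prenucleolus | $1/9$ | $1/3$ | $1/2$ |
| Shapley value | $1/9$ | $5/18$ | $4/9$ |

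The three prenucleoli are $(\frac79,\frac19,\frac19)$, $(\frac23,\frac13,0)$ and $(\frac12,\frac12,0)$. Each is the unique efficient vector minimizing the largest excess $v(S)-\sum_{i\in S}x_i$.

**Question 1.** *Can execution verification make the first two rules truthful?*

It cannot. Suppose that types $s=1/3$ and $s=1$ both report $2/3$. Their expected payments average to that of the truthful type $2/3$, which is $1/3$. Their truthful rewards average only $11/35$ under the first rule and $11/36$ under the second. Hence one of them gains by lying. The general principle is the following standard fact.

**Lemma 1.** *If $x$ is IC, then $x_i(f_i,f_{-i})$ is convex in $f_i$.*

*Proof.* We have $x_i(f)=\max_{f_i'}U_i(f_i';f)$, and each $U_i(f_i';f)$ is affine in $f_i$. ∎

**Question 2.** *Must a truthful, efficient and IR rule be linear in the characteristic function?*

It need not be. Put player 1 first, let her report determine the order of the others in an arbitrary way, and pay marginal contributions. The next section shows that this is truthful, and describes all such examples in rich environments.

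## Truthful Sharing Rules

**Definition 4.** A sharing rule is an **impartial random-order rule** if each profile $f$ has a distribution over the orders of $N$ with the following two properties. The law $p_i(f_{-i})$ of the set of predecessors of $i$ does not depend on $f_i$, and
$$x_i(f)=p_i(f_{-i})\cdot\partial_iv_f=\sum_{S\subseteq N\setminus\{i\}}p_i(S;f_{-i})\,\partial_iv_f(S).$$

The uniform distribution gives the Shapley value.

> **Random Order with Execution Verification (ROEV)**
>
> Given the reports $f'$, choose an optimal plan $\pi_S$ for each coalition and carry out $\pi_N$. If the outcome of player $i$ is $e_i$, pay her
> $$\sum_{S\subseteq N\setminus\{i\}}p_i(S;f'_{-i})\Big(r_{S\cup\{i\}}\big(\pi_{S\cup\{i\}},(e_i,f'_S)\big)-v_{f'}(S)\Big).$$

**Theorem 1.** *In any environment, every impartial random-order rule is efficient and IR, and ROEV implements it with truthful reporting as a dominant strategy.*

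*Proof.* Marginal contributions sum to $v_f(N)$ in every order, and their average is at least their minimum. The report of $i$ affects her payment only through the plans $\pi_{S\cup\{i\}}$. The expected reward of each such plan is at most $v_{(f_i,f'_{-i})}(S\cup\{i\})$, with equality if she is truthful. ∎

Our main results are the converse and its consequences.

**Theorem 2.** *In a rich environment, the following are equivalent for a sharing rule $x$.*

1. *It is IC, deficit-free and IR.*
2. *It is IC and deficit-free, and null players have nonnegative rewards.*
3. *It is an impartial random-order rule.*

**Theorem 3.** *In a rich environment, $f\mapsto\mathrm{Sh}(v_f)$ is the only symmetric rule satisfying these conditions. In particular, it is the only IC rule that is efficient, is symmetric and gives zero to null players.*

**Theorem 4.** *In a rich environment, let $x$ be $\eta$-incentive compatible and IR. Suppose that $\sum_ix_i(f)\le v_f(N)+B$ for all $f$, where $B\ge0$. Then some impartial random-order rule $\psi$ satisfies*
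$$-\eta\le x_i(f)-\psi_i(f)\le B+(n-1)\eta\quad\text{for all }i,f.$$
*If $x$ is symmetric, this holds with $\psi(f)=\mathrm{Sh}(v_f)$.*

The proofs rest on four lemmas. The first three are needed again for deadline projects, so we fix a rich environment and treat two cases together.

- **Case A:** $\mathcal C$ is the set of all games, $b=0$, and $\Delta\ge0$ is arbitrary.
- **Case B:** $\mathcal C$ is the set of strictly monotone games, $b=1$, and $\Delta=0$.

In both cases $\mathcal C$ is open and convex. Rules need only be defined on profiles whose game lies in $\mathcal C$, and the lemmas concern such profiles.

Call a type $g_i$ *flat* against $f_{-i}$ if, at $(g_i,f_{-i})$, each coalition containing $i$ has the same expected reward from all its plans. For any type $h_i$ and any $\alpha\in[0,1]$, flatness gives
$$v_{(\alpha h_i+(1-\alpha)g_i,\,f_{-i})}=\alpha\,v_{(h_i,f_{-i})}+(1-\alpha)\,v_{(g_i,f_{-i})}.\tag{1}$$
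Call a rule *admissible* if the following hold.

- **(A1)** The function $x_i(\cdot,f_{-i})$ is convex on every segment with a flat endpoint.
- **(A2)** If $\partial_iv_f=b\mathbf 1$, then $x_i(f)\ge b$.
- **(A3)** $\sum_ix_i(f)\le v_f(N)+\Delta$.

The first lemma draws each player's type at random so that her average type contributes exactly $b$ to every coalition. By convexity, each player expects at least $b$. The budget leaves at most $\Delta$ for anything more.

**Lemma 2.** *Let $x$ be admissible and let $f$ be a profile. Then $\sum_ix_i(f)\ge v_f(N)$. Moreover, let $\lambda\in(0,1)$, sufficiently small in Case B. Then each player $i$ has a type $g_i$, flat against $f_{-i}$, such that $v_{(g_i,f_{-i})}\in\mathcal C$ and*
$$\lambda\,\partial_iv_f+(1-\lambda)\,\partial_iv_{(g_i,f_{-i})}=b\mathbf 1,\tag{2}$$
$$0\le\lambda\,x_i(f)+(1-\lambda)\,x_i(g_i,f_{-i})-b\le\Delta\lambda^{1-n}.\tag{3}$$

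*Proof.* Write $v=v_f=\sum_Ta_Tu_T$. For $t\in\mathbb R^N$, define
$$v^t(S)=\sum_{\emptyset\ne T\subseteq S}a_T\prod_{j\in T}t_j+b\sum_{j\in S}(1-t_j).$$
This is affine in each $t_j$ and depends only on $t_S$. We have $v^{\mathbf 1}=v$, and $\partial_iv^t=b\mathbf 1$ whenever $t_i=0$.

Put $\varepsilon=\lambda/(1-\lambda)$. For a corner $t\in\{-\varepsilon,1\}^N$, let $K=\{j:t_j=-\varepsilon\}$. In Case B, as $\lambda\to0$ the game $v^t$ tends to the strictly monotone game $S\mapsto v(S\setminus K)+|S\cap K|$. So in both cases we may assume that all corner games lie in $\mathcal C$.

By richness, there is a profile $g$ such that, at each corner profile $f^t=(g_K,f_{N\setminus K})$, every plan of every coalition $S$ meeting $K$ has expected reward $v^t(S)$. Coalitions disjoint from $K$ have value $v(S)=v^t(S)$. Thus the game at $f^t$ is $v^t$, and $g_i$ is flat against every $f^t_{-i}$.

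By (1), the game at $(\lambda f_i+(1-\lambda)g_i,f^t_{-i})$ is $v^{(0,t_{-i})}$. Taking $t_{-i}=\mathbf 1$ gives (2). For every corner, (A1) and (A2) give
$$s_i(t_{-i}):=\lambda\,x_i(f_i,f^t_{-i})+(1-\lambda)\,x_i(g_i,f^t_{-i})-b\ge0,$$
and (A3) gives
$$s_0(t):=v^t(N)+\Delta-\sum_ix_i(f^t)\ge0.$$

Now draw the $t_j$ independently, with $t_j=1$ with probability $\lambda$ and $t_j=-\varepsilon$ otherwise. They have mean zero, so $\mathbb E\,v^t(N)=nb$. Also $\mathbb E\,s_i=\mathbb E\,x_i(f^t)-b$. Therefore
$$\mathbb E\,s_0+\sum_{i\in N}\mathbb E\,s_i=\Delta.$$
All terms are nonnegative, so $\lambda^{n-1}s_i(\mathbf 1)\le\Delta$, which is (3). Likewise $\lambda^ns_0(\mathbf 1)\le\Delta$. Letting $\lambda\to1$ in Case A, or using $\Delta=0$ in Case B, gives $s_0(\mathbf 1)\le\Delta$. This says that $\sum_ix_i(f)\ge v(N)$. ∎

**Lemma 3.** *If $x$ is admissible, there are vectors $p_i(f_{-i})$ such that, for all $i$ and $f$,*
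$$0\le x_i(f)-b-p_i(f_{-i})\cdot(\partial_iv_f-b\mathbf 1)\le\Delta.$$
*If $x$ is also IR, these are probability vectors, and hence $0\le x_i(f)-p_i(f_{-i})\cdot\partial_iv_f\le\Delta$.*

*Proof.* Fix $i$ and $f_{-i}$, which fixes the subgame on $N\setminus\{i\}$. For a type $h$ of player $i$, let $X(h)$ be her reward and $z(h)$ her vector of marginal contributions. Let $D$ be the set of marginal vectors that extend the subgame to a game in $\mathcal C$. It is open and convex, and contains $b\mathbf 1$.

By richness, each $z\in D$ is attained by a flat type. Define
$$\xi(z)=\inf\{X(g):g\text{ is flat and }z(g)=z\}.$$
Mixtures of flat types are flat, so $\xi$ is convex by (A1). By (A2), $\xi(b\mathbf 1)\ge b$. As $D$ is open, convexity then excludes the value $-\infty$ everywhere.

Let $p$ be a subgradient of $\xi$ at $b\mathbf 1$, and put
$$R(h)=X(h)-b-p\cdot(z(h)-b\mathbf 1).$$
Then $R\ge0$ on flat types. For an arbitrary type $h$, equations (2) and (3) give a flat type $g$ with
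$$0\le\lambda R(h)+(1-\lambda)R(g)\le\Delta\lambda^{1-n}.$$
The right inequality gives $R(h)\le\Delta\lambda^{-n}$. Letting $\lambda\to1$ in Case A, or using $\Delta=0$ in Case B, we obtain $R\le\Delta$ on all types. The left inequality now gives $R(h)\ge-(1-\lambda)\Delta/\lambda$, and in the same way $R\ge0$.

If $x$ is IR, then $p\cdot w+\Delta\ge\min_Sw(S)$ whenever $b\mathbf 1+w\in D$. Scaling $w$ up in Case A, or down in Case B, shows that $p\cdot w\ge\min_Sw(S)$ for every vector $w$. Unit vectors give $p\ge0$, and $w=\pm\mathbf 1$ gives $p\cdot\mathbf 1=1$. ∎

Each player's weights may still vary arbitrarily with the others' types. We next show that, at each profile, all the weights come from one random order.

**Lemma 4.** *Let $x$ be admissible and IR, with $p_i$ as in Lemma 3. At every profile $f$, some distribution over orders gives each player $i$ the predecessor law $p_i(f_{-i})$. If the rewards of interchangeable players never differ by more than a fixed constant, then $p_i(f_{-i})\cdot\partial_iv_f=\mathrm{Sh}_i(v_f)$.*

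*Proof.* Fix $f$ and a nonempty coalition $T$, and write $v=v_f$. For $M>0$, apply richness with
$$\rho(S,K,\pi)=v(S\setminus K)+|K|+Mu_T(S)$$
to obtain $g$. For $K\subseteq T$, put
$$f^K=(g_K,f_{N\setminus K}),\qquad q_i^K=p_i(f^K_{-i})\cdot\partial_iu_T.$$
Then $q_i^K=0$ for $i\notin T$, and $q_i^\emptyset$ does not depend on $M$. Since $p_i$ ignores the type of $i$,
$$q_i^K=q_i^{K\cup\{i\}}\quad\text{for }i\in T.\tag{4}$$

For $K\ne\emptyset$, the game at $f^K$ is
$$S\mapsto v(S\setminus K)+|S\cap K|+Mu_T(S).$$
The formula also holds when $S\cap K=\emptyset$, because then $u_T(S)=0$. This game lies in $\mathcal C$.

Below, the $O(\cdot)$ bounds are uniform in $M$. Since the $p_i$ are probability vectors, Lemma 3 gives $x_i(f^K)=Mq_i^K+O(1)$. By Lemma 2 and (A3), these rewards sum to $M+O(1)$. Hence
$$\sum_{i\in T}q_i^K=1+O(1/M)\quad\text{for }\emptyset\ne K\subseteq T.\tag{5}$$
On the other hand, (4) implies
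$$\sum_{K\subseteq T}(-1)^{|K|}\Big(\sum_{i\in T}q_i^K-1\Big)=0.$$
Letting $M\to\infty$ yields $\sum_{i\in T}q_i^\emptyset=1$.

Now hold the weights $p_i=p_i(f_{-i})$ fixed. We have shown that $\sum_ip_i\cdot\partial_iw=w(N)$ for every $w=u_T$, and hence for every game $w$. Put flow $p_i(S)$ on the arc $S\to S\cup\{i\}$. Comparing the coefficients of $w(S)$ shows that flow is conserved at every $S\ne\emptyset,N$, and that one unit enters $N$. The graph is acyclic, so the flow is a convex combination of paths from $\emptyset$ to $N$. These paths are the required orders.

For the last claim, the members of $K$ are interchangeable at $f^K$, so their $q_i^K$ differ by $O(1/M)$. We show that $q_i^K=1/|T|+O(1/M)$ for all $i\in T$, by downward induction on $|K|$ starting from $K=T$.

- For $i\in T\setminus K$, this follows from (4) and the induction hypothesis.
- For $i\in K$, it then follows from (5), since the members of $K$ share the remainder equally up to $O(1/M)$.

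Taking $K=\emptyset$ and $M\to\infty$ gives $p_i\cdot\partial_iu_T=1/|T|$ for $i\in T$. Therefore $p_i\cdot\partial_iv=\sum_{T\ni i}a_T/|T|$. ∎

**Lemma 5.** *In a rich environment, an IC and deficit-free rule that gives null players nonnegative rewards is IR.*

We defer the proof of Lemma 5 to the appendix.

*Proof of Theorems 2 and 3.* Theorem 1 shows that 3 implies 1. Clearly 1 implies 2, and Lemma 5 gives the reverse. A rule satisfying 1 is admissible in Case A with $\Delta=0$, by Lemma 1. Lemmas 3 and 4 then give 3, and identify the rule with the Shapley value if it is symmetric. The Shapley value itself has all the stated properties. ∎

*Proof of Theorem 4.* Let $\hat x_i(f)=\sup_{f_i'}U_i(f_i';f)$. This is convex in $f_i$, and $x_i\le\hat x_i\le x_i+\eta$. Thus $\hat x$ is IR and is admissible in Case A with $\Delta=B+n\eta$.

Lemmas 3 and 4 give an impartial random-order rule $\psi\le\hat x$, so $x_i\ge\psi_i-\eta$. Since $\psi$ is efficient, $\sum_j(x_j-\psi_j)\le B$, and the upper bound follows. If $x$ is symmetric, the rewards of interchangeable players under $\hat x$ differ by at most $\eta$. Then $\psi$ is the Shapley value by Lemma 4. ∎

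## Task Allocation with a Deadline

A *deadline project* has $m$ sequential tasks, a deadline $d$ and a prize $V>0$. A player's outcome is her vector of execution times in $\{1,\dots,d+1\}^m$, where $d+1$ means that she cannot finish the task in time. A plan of $S$ assigns each task to a member of $S$, and yields $V$ if the total time is at most $d$. The resulting games are monotone. Zhao et al. (2019) studied the profiles in which each player is capable of one task.

A single project is not rich. We therefore consider solution concepts in the classical sense. A *value* $\phi$ maps each monotone game on $N$ to a vector in $\mathbb R^N$. It is *truthful* if $f\mapsto\phi(v_f)$ is IC in every deadline project. Definitions 2 and 4 apply to values, with the subgame on $N\setminus\{i\}$ in place of $f_{-i}$.

**Theorem 5.** *A continuous value is truthful, deficit-free and IR if and only if it is an impartial random-order value. The Shapley value is the only continuous, symmetric value with these three properties.*

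The key is that deadlines can encode any positive table of expected rewards. The construction is in the appendix.

**Lemma 6.** *Let $J_1,\dots,J_n$ be finite nonempty sets, and let $W:\prod_jJ_j\to(0,\infty)$. There are $V>0$, an integer $d$, and independent times $Z_{j,\kappa}\in\{1,\dots,d+1\}$ for $\kappa\in J_j$, such that*
$$V\cdot\Pr\Big[\sum_jZ_{j,k_j}\le d\Big]=W(k)\quad\text{for every }k.$$

*Proof of Theorem 5.* Sufficiency follows from Theorem 1. For necessity, let $v,v'$ be strictly monotone games that agree on the coalitions without $i$. We claim that $\phi_i$ is convex on the segment between them.

Take $J_i=\{0,1,2\}$ and $J_j=\{0,1\}$ for $j\ne i$, and let $A(k)=\{j:k_j\ne0\}$. For $k\ne0$, set $W(k)=v'(A(k))$ if $k_i=2$, and $W(k)=v(A(k))$ otherwise. Let $W(0)$ be positive and smaller than all the other entries.

Apply Lemma 6, and form a project with $n$ tasks. Each player $j$ needs time distributed as $Z_{j,1}$ for task $j$, and as $Z_{l,0}$ for each task $l\ne j$, all independently. Player $i$ has a second type, in which $Z_{i,2}$ replaces $Z_{i,1}$.

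Give $i$ the mixture of her two types with weights $\alpha$ and $1-\alpha$. Consider a plan of $S$, and let $A\subseteq S$ be the set of players who do their own task. The plan is worth $\alpha v(A)+(1-\alpha)v'(A)$, or $W(0)$ if $A=\emptyset$. The choice $A=S$ is feasible and best. So the game is $\alpha v+(1-\alpha)v'$, and Lemma 1 proves the claim.

Now take any rich environment, and put $x(f)=\phi(v_f)$ whenever $v_f$ is strictly monotone. By the claim and (1), this rule is admissible in Case B. Lemmas 3 and 4 give the random-order representation at every strictly monotone game. The vector $p_i$ is the gradient of $\phi_i$ with respect to $\partial_iv$ on the open set $D$ of Lemma 3. It therefore depends only on the subgame on $N\setminus\{i\}$. If $\phi$ is symmetric, it equals the Shapley value on these games.

Finally, let $v$ be monotone and put $v_\delta(S)=v(S)+\delta|S|$ for $\delta>0$. For $T\ni i$, the weights at $v_\delta$ satisfy
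$$\sum_{S\supseteq T\setminus\{i\}}p_i(S)=\phi_i(v_\delta+u_T)-\phi_i(v_\delta).$$
By continuity and Möbius inversion, they converge as $\delta\to0$. Their limit depends only on the subgame of $v$ on $N\setminus\{i\}$. Any limit point of the order distributions has these predecessor laws and represents $\phi(v)$. The symmetric case also extends by continuity. ∎

Continuity was used only for games that are not strictly monotone. Players with several skills cannot simply be dropped, however. If we keep only the games with single-skill players and at least two tasks, then equal division is IC, efficient, IR and symmetric.

Zhao et al. left the core unexamined. Coalitional monotonicity excludes core selections from four players on (Young 1985; Housman and Clark 1998). Our requirements exclude them from three.

**Corollary 1.** *For $n\ge3$, no rule characterized in Theorem 2 or Theorem 5 selects a core allocation whenever the core is nonempty.*

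*Proof.* At the zero game, some player $i$ comes first with probability $p_i(\emptyset)>0$. Change only her contributions, so that a coalition is worth $1$ if it contains $i$ and another player, and $0$ otherwise. Her weights are unchanged, so she receives $1-p_i(\emptyset)<1$. The only core allocation gives her $1$. ∎

## Less and More Verification

ROEV needs a trial execution from players who are not assigned a task. It suffices to test such a player with probability $\gamma>0$. One pays her the reward computed from the reports and, if she is tested, adds $1/\gamma$ times the difference between her ROEV payment and that reward. Expected payments are unchanged. The tests cannot be removed entirely.

**Theorem 6.** *No continuous, deficit-free and IR value can be implemented in all deadline projects by IC mechanisms that choose an optimal assignment and observe only the assigned players.*

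*Proof.* By Theorem 5, such a value is an impartial random-order value. In the game where all nonempty coalitions are worth $1$, some player $i$ has $p_i(\emptyset)>0$. Take one task with $V=1$. Let the others be on time with certainty, and let $i$ be on time with probability $s<1$. Her reward is $s\,p_i(\emptyset)$, but she is never observed. So type $s=0$ gains by reporting $1/2$. ∎

A second observation removes the convexity constraint. We use the fact that the product of two independent observations estimates a squared mean, as in multi-observation elicitation (Casalaina-Martin et al. 2017).

**Theorem 7.** *Let $\phi$ be a twice continuously differentiable map from all games to $\mathbb R^N$, with $\phi_i$ nondecreasing in $v(S)$ for every $S\ni i$. In every environment with bounded rewards, $f\mapsto\phi(v_f)$ can be implemented in dominant strategies using two independent outcomes of each player.*

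*Proof.* Let $H$ bound the operator norm of the Hessian of $\phi_i$ on a cube containing all vectors of rewards. Given the reports $f'$, let $\hat v=v_{f'}$ and choose optimal plans $\pi_S$. Define
$$\delta_S(e_i)=r_S(\pi_S,(e_i,f'_{S\setminus\{i\}}))-\hat v(S)$$
for $S\ni i$, and $\delta_S=0$ otherwise. On observing $e_i$ and $\tilde e_i$, pay
$$\phi_i(\hat v)+\nabla\phi_i(\hat v)\cdot\delta(e_i)-H\,\delta(e_i)\cdot\delta(\tilde e_i).$$
With $\bar\delta=\mathbb E\,\delta(e_i)$, the expected payment is
$$\phi_i(\hat v)+\nabla\phi_i(\hat v)\cdot\bar\delta-H\|\bar\delta\|^2\le\phi_i(\hat v+\bar\delta)\le\phi_i(v_{(f_i,f'_{-i})}).$$
The first inequality is Taylor's theorem and the second is monotonicity. Truthful reporting gives $\bar\delta=0$ and equality throughout. ∎

Infinitely many of these values are efficient, symmetric and IR. Near the game $v(S)=(\sum_{j\in S}j)^2$, no two players are interchangeable and the Shapley value satisfies IR strictly. Its partial derivatives in a player's own coalitions are positive. We may therefore add any sufficiently small multiple of a smooth transfer between two players that is supported near this game.

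## Conclusion

In rich environments with one observation per player, truthfulness, participation and a budget constraint leave only impartial random orders, and symmetry leaves only the Shapley value. The same holds for continuous, individually rational solution concepts across deadline projects. Our budget and participation constraints hold in expectation, and realized payments can be negative. It remains open to characterize the truthful rules under limited liability, under risk aversion, or within one fixed project with single-skill players.

## Appendix: Proofs

*Proof of Lemma 5.* The rule is admissible in Case A with $\Delta=0$. By Lemmas 2 and 3, it is efficient and $x_i(f)=p_i(f_{-i})\cdot\partial_iv_f$. We show that $p_i(f_{-i})$ is a probability vector.

Fix $f_{-i}$, and let $w$ be its subgame on $N\setminus\{i\}$. Fix $S\subseteq N\setminus\{i\}$ and two distinct plans $\pi^1,\pi^2$ of $S\cup\{i\}$. Richness gives types $h^1,h^2$ of player $i$ with the following values under $h^k$:

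- plan $\pi^k$ is worth $w(S)$, and the other plans of $S\cup\{i\}$ are worth $w(S)-2$;
- for every other $S'\subseteq N\setminus\{i\}$, all plans of $S'\cup\{i\}$ are worth $w(S')$.

Both types are null and receive $0$. Their midpoint contributes $-1$ to $S$ and $0$ to all other coalitions, so it receives $-p_i(S)$. Lemma 1 gives $p_i(S)\ge0$.

Let $\sigma(f_{-i})=p_i(f_{-i})\cdot\mathbf 1\ge0$, and choose $f_i$ with $\partial_iv_f=\mathbf 1$. Use the corner profiles $f^t$ from Lemma 2, keeping $t_i=1$ and drawing the other coordinates as before. Then $\partial_iv^t=\mathbf 1$, so $x_i(f^t)=\sigma(f^t_{-i})$. Also $\mathbb E\,v^t(N)=1$.

For $j\ne i$, the vector $\partial_jv^t$ is $t_j$ times a vector independent of $t_j$, and $p_j$ is independent of $t_j$. Hence $\mathbb E\,x_j(f^t)=0$, and efficiency gives
$$\mathbb E\,\sigma(f^t_{-i})=1.$$
The event $f^t_{-i}=f_{-i}$ has probability at least $\lambda^{n-1}$, so $\sigma(f_{-i})\le\lambda^{1-n}$. Letting $\lambda\to1$ shows that $\sigma\le1$ at every profile. The displayed equality then forces $\sigma(f_{-i})=1$. ∎

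*Proof of Lemma 6.* List the elements of $\prod_jJ_j$ as $k^1,\dots,k^L$. Put
$$d=(n-1)L+1,\qquad c(s)=(L+1-s)^2,\qquad C=(n-1)L^2+1.$$
We choose $\varepsilon>0$ and $\beta\in\mathbb R^L$ below. For each $s$ with $k^s_j=\kappa$:

- if $j<n$, let $Z_{j,\kappa}=s$ with probability $\varepsilon^{c(s)}$;
- if $j=n$, let $Z_{n,\kappa}=d-(n-1)s$ with probability $\beta_s\varepsilon^{C-(n-1)c(s)}$.

All remaining probability goes to $d+1$. Every exponent is at least $1$.

A combination of indices $(s_1,\dots,s_n)$ meets the deadline exactly when the mean of $s_1,\dots,s_{n-1}$ is at most $s_n$. When it is available, its probability is
$$\beta_{s_n}\,\varepsilon^{\,C+\sum_{j<n}c(s_j)-(n-1)c(s_n)}.$$
The function $c$ is strictly convex and strictly decreasing on $[1,L]$. So for a successful combination the exponent is at least $C$, with equality exactly when $s_1=\dots=s_n$.

At the entry $k^r$, the constant combination $(s,\dots,s)$ is available exactly when $s=r$. Thus the vector of success probabilities is $\varepsilon^CM_\varepsilon\beta$, where the matrix $M_\varepsilon$ is independent of $\beta$ and tends to the identity as $\varepsilon\to0$.

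Take $\beta=M_\varepsilon^{-1}(W(k^1),\dots,W(k^L))$ and $V=\varepsilon^{-C}$. As $\varepsilon\to0$, each $\beta_s$ tends to $W(k^s)>0$. For small $\varepsilon$, the specified probabilities are therefore positive and sum to less than $1$ for each variable. ∎
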